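# Uniqueness for a discontinuous time-to-collision feedback: almost every initial state, degenerate grazing, and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the leader–follower feedback of Nick Zinat Matin, Yeo and Delle Monache, whose gain is the inverse square of a predicted collision time. They proved uniqueness along solutions whose grazing states all satisfy four nondegeneracy conditions. We show that uniqueness on the maximal interval of existence holds for almost every physical initial state with none of these conditions. This is true for all parameters and every admissible leader with bounded measurable acceleration. For piecewise analytic acceleration, every solution reaches the horizon with positive gap, and uniqueness holds for every physical initial state if the horizon does not exceed an explicit conjugate time. Two counterexamples delimit these results. For all parameters, uniqueness fails at some state for a $C^\infty$ leader. Beyond the conjugate time it fails for an analytic leader, provided the speed limit is large enough.

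**Keywords.** Time-to-collision; car-following dynamics; Filippov solutions; grazing; almost-everywhere uniqueness

**MSC codes.** 34A36, 34A12, 93C15

## 1. Introduction and related work

Car-following laws often add a singular damping term to the optimal velocity model [2]. When the gain is the inverse square of the gap, the field is locally Lipschitz away from contact, and well-posedness follows from a lower bound on the gap [3, 4]. A gain computed from a predicted time-to-collision (TTC) behaves differently. It can jump at a positive gap, whenever the predicted motion grazes the leader.

**The feedback and its known well-posedness.** Nick Zinat Matin, Yeo and Delle Monache [1] study such a law, with an optimal-velocity prediction. Their main theorem gives existence of Filippov solutions and excludes contact at nonzero closing speed. It also gives uniqueness, provided every grazing state on the solution satisfies four nondegeneracy conditions. These conditions concern the unknown solution, and [1] does not claim that they are generic. For some admissible leaders they fail at every grazing state (Remark 3.2). Uniqueness at degenerate grazing states is left open there.

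**Uniqueness for discontinuous equations.** Bressan [5] obtained uniqueness from bounded variation along a cone of directions; see [6] for more recent transversality criteria. Our local argument adapts his idea to a situation in which the crossing speed may vanish.

The theory of rough vector fields [7, 8] selects a unique flow with bounded compression. Uniqueness of such a flow does not in general imply uniqueness of trajectories from almost every point [9]. We use instead Aizenman's observation that volume-preserving flows avoid small sets [10]. Robinson and Sadowski [11] combined it with local uniqueness for Navier–Stokes particle paths. Here the divergence of the field is singular, and the new point is that weighting area by the squared TTC cancels the singular part.

**Mechanisms of non-uniqueness.** Our analytic counterexample realizes a visible two-fold, a classical singularity of piecewise smooth systems [12, 13]. Our smooth counterexample uses infinitely many switchings accumulating at the initial time. A similar contrast between smooth and analytic data is known in impact mechanics [14].

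### Contributions

Let $\alpha$ be the relaxation rate and $T$ the horizon. Set
$$H_\alpha=\frac{\pi}{\sqrt{\alpha-\alpha^2/4}}\quad(\alpha<4),\qquad H_\alpha=\infty\quad(\alpha\ge4).$$

- **Almost-everywhere uniqueness.** Under only the standing assumptions of [1], the non-extendable solution is unique outside a null and meagre set of physical initial states (Theorem 3.8(a)).
- **Degenerate grazing.** Two of the four conditions of [1] are replaced by the requirement that no relevant graze be conjugate, and the condition of nonzero relative velocity is weakened (Theorem 3.8(b)).
- **Every initial state.** For piecewise analytic leader acceleration, solutions are global and keep a positive gap at any horizon. They are unique for all physical data if $T\le H_\alpha$ (Theorem 3.8(c)).
- **Counterexamples.** "Almost every" cannot be replaced by "every" for any parameters, even for $C^\infty$ leaders (Theorem 4.1). If large speed limits are allowed, $H_\alpha$ is the exact threshold for analytic leaders (Theorem 4.2).

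All results concern one prescribed leader and one follower that uses the exact TTC.

## 2. The model and its prediction flow

### 2.1. Setting

Fix $\alpha,\beta,T>0$ and let $\mathcal V(r)=\tanh(r-2)+\tanh2$. All derivatives of $\mathcal V$ are bounded, and $\mathcal V(0)=\mathcal V''(2)=0$. Also $0<\mathcal V'\le1$, with equality only at $r=2$.

**Assumption 2.1 (Admissible leader).** The speed limit satisfies $v_{\max}\ge1+\tanh2$, and the leader speed $v_L:[0,T]\to[0,v_{\max}]$ is Lipschitz.

The *forcing* is $f=\dot v_L+\alpha v_L\in L^\infty$, of which we fix a Borel representative. A state is a point
$$z=(t,X,V)\in\Omega=[0,T)\times(0,\infty)\times\mathbb R,$$
where $X$ is the gap and $V$ the relative velocity. It is *physical* if the follower speed $v_L(t)-V$ lies in $[0,v_{\max}]$. We write $\xi=(X,V)$ and $z(t)=(t,\xi(t))$.

### 2.2. The prediction and the TTC map

For any $z\in[0,T]\times\mathbb R^2$, the predicted gap $\Xi(\cdot\,;z)$ solves
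$$\Xi''+\alpha\Xi'+\alpha\mathcal V(\Xi)=f\ \text{ on }[0,T],\qquad(\Xi,\Xi')(t)=(X,V).\tag{2.1}$$
The pair $(\Xi,\Xi')(s;z)$ is locally Lipschitz in $(s,z)$. On $\Omega$, with infima over $s\in[t,T]$ and $\inf\varnothing=T$, put
$$\tau=\inf\{s:\Xi(s)=0,\ \Xi'(s)<0\}-t,$$
$$\sigma_-=\inf\{s:\Xi(s)\le0\},\qquad\sigma_+=\inf\{s:\Xi(s)<0\}.$$
Then $t<\sigma_-\le\sigma_+\le t+\tau$. The function $\sigma_-$ is lower semicontinuous and $\sigma_+$ is upper semicontinuous.

A *graze* of $z$ is a time $r\in(t,T]$ with $\Xi(r)=\Xi'(r)=0$. The grazing set $\Gamma$ consists of the states whose first predicted zero is a graze. Its complement $\mathcal R=\Omega\setminus\Gamma$ is open. On $\mathcal R$, the function $\tau=\sigma_\pm-t$ is locally Lipschitz [1, Section 3].

The sensitivities $\phi_1=\partial_X\Xi$ and $\phi_2=\partial_V\Xi$ solve
$$\phi''+\alpha\phi'+\alpha\mathcal V'(\Xi)\phi=0\tag{2.2}$$
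with data $(1,0)$ and $(0,1)$ at time $t$. A graze $r$ is *conjugate* if $\phi_2(r;z)=0$.

**Lemma 2.2 (Sturm comparison; cf. [1]).** If $r$ is a graze with $r-t\le H_\alpha$, then $\phi_2(r;z)>0$. Moreover $\phi_2(t+\theta;z)\ge e^{-\alpha\theta/2}\sin\theta$ for $0\le\theta\le\min\{\pi,T-t\}$.

*Proof.* The function $u(s)=e^{\alpha(s-t)/2}\phi_2(s)$ solves $u''+(\alpha\mathcal V'(\Xi)-\alpha^2/4)u=0$. The coefficient is at most $\alpha-\alpha^2/4\le1$, and it is strictly less than $\alpha-\alpha^2/4$ near a graze. Both claims follow from Sturm comparison. ∎

### 2.3. Solution concepts

The closed loop is
$$\dot X=V,\qquad\dot V=f-\alpha\mathcal V(X)-\alpha V-kV,\tag{2.3}$$
with $k=\beta/\tau^2$. We prove uniqueness in a class that leaves the gain free on $\Gamma$.

**Definition 2.3 (Gain solution).** A locally Lipschitz curve with graph in $\Omega$ is a *gain solution* if it satisfies (2.3) a.e. for a measurable $k(t)$ such that:

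- $k$ is locally bounded between positive constants;
- $k(t)=\beta/\tau(z(t))^2$ at a.e. time with $z(t)\in\mathcal R$.

The Filippov set is obtained by letting $k$ range between the essential lower and upper limits of $\beta/\tau(t,\cdot)^2$. It is a single point if $z\in\mathcal R$ or $V=0$. Hence Filippov and Carathéodory solutions are gain solutions. Conversely, a gain solution is of both kinds if
$$z(t)\in\mathcal R\ \text{ or }\ V(t)=0\qquad\text{for a.e. }t.\tag{2.4}$$

We use the following part of the main theorem of [1].

**Theorem 2.4 (Existence [1]).** Every physical state admits a non-extendable Filippov solution. Each such solution, on its interval $[t_\circ,T^*)$, satisfies $|V|\le v_{\max}$, and either $T^*=T$ or $X(T^*-)=0$.

In the follower's position and speed, the prediction field is $C^1$ jointly in time and state. In those coordinates $z\mapsto\Xi(r;z)$ is therefore a $C^1$ first integral of the prediction. Along a gain solution, the chain rule gives
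$$G(t,r):=\Xi(r;z(t)),\qquad\partial_tG(t,r)=-k(t)V(t)\,\phi_2(r;z(t))\quad\text{for a.e. }t.\tag{2.5}$$

## 3. Uniqueness for the closed loop

### 3.1. Time spent on the grazing set

**Lemma 3.1 (Grazing times are null).** Along a gain solution, the times $t$ at which $z(t)$ has a graze $r$ with $V(t)\phi_2(r;z(t))\ne0$ form a null set.

*Proof.* Cover the relatively open set $\{(t,r):V(t)\phi_2(r;z(t))\neq0\}$ by countably many compact rectangles contained in it. On each, $\partial_tG$ has one sign and $|\partial_tG|\ge c>0$.

Let $(t_1,r_1)$ and $(t_2,r_2)$ lie in one rectangle, with $r_i$ a graze of $z(t_i)$. Since $\partial_r^2G$ is bounded,
$$c|t_2-t_1|\le|G(t_2,r_2)-G(t_1,r_2)|=|G(t_1,r_2)|\le C|r_2-r_1|^2.$$
Divide the $r$-side into $n$ equal parts. The times belonging to each part form a set of diameter $O(n^{-2})$. Their total outer measure is therefore $O(1/n)$. ∎

### 3.2. Uniqueness through degenerate grazing

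Consider two conditions on a state $z_1=(t_1,X_1,V_1)$.

- **(C1)** No graze $r\le\sigma_+(z_1)$ is conjugate.
- **(C2)** Either $V_1\neq0$, or $f-\alpha\mathcal V(X_1)$ is a.e. nonnegative or a.e. nonpositive on a right neighbourhood of $t_1$.

**Remark 3.2 (Comparison with [1]).** At the first graze $r$, the conditions of [1] are:

- (ND1) $r<T$ and $f\ge c>0$ a.e. near $r$;
- (ND2) $r$ is not conjugate;
- (ND3) the next predicted zero, if there is one, is simple;
- (ND4) $V_1\ne0$.

Under them $r$ is the only graze up to $\sigma_+$, so (C1) and (C2) hold. Our conditions also allow flat contacts, zero-speed crossings and infinitely many grazes. Note that (ND1) fails at every grazing state if $\{f<0\}$ has positive measure in every interval.

**Proposition 3.3 (Local uniqueness).** Suppose that $z_1\in\mathcal R$, or that $z_1$ satisfies (C1) and (C2). Then any two gain solutions from $z_1$ agree on a right neighbourhood of $t_1$ and satisfy (2.4) there.

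*Proof.* For $z_1\in\mathcal R$ this follows from Grönwall's inequality. In the other case let $\xi^1,\xi^2$ be the two solutions. We work on $J=(t_1,t_1+\delta]$ with $\delta$ small, and put
$$d=\sup_J|\xi^1-\xi^2|,\qquad\sigma^i(t)=\sigma_-(z^i(t)),\qquad\Xi_1=\Xi(\cdot\,;z_1).$$

*Step 1: the two velocities have a common sign and size.* We find $\epsilon\in\{\pm1\}$ and a nondecreasing $h\ge0$ such that
$$h/2\le-\epsilon V^i\le2h\quad\text{on }J.\tag{3.1}$$
If $V_1\ne0$, take $h=|V_1|$. Otherwise let $-\epsilon$ be the sign in (C2) and let $h(t)=\int_{t_1}^t|f-\alpha\mathcal V(X_1)|$. Integrating (2.3) gives
$$|V^i(t)+\epsilon h(t)|\le C\delta\sup_{[t_1,t]}|V^i|.$$
Since $h$ is nondecreasing, the supremum is at most $2h(t)$ for small $\delta$, and (3.1) follows.

If $h$ vanishes on an initial interval, both solutions are constant there and we are done. So assume $h>0$ on $J$.

*Step 2: the contact times have a common limit.* Let $\sigma^*$ be the least element of
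$$\{\sigma_+(z_1)\}\cup\{r\in[t_1,\sigma_+(z_1)]:\ \Xi_1(r)=0,\ \epsilon\phi_2(r;z_1)\le0\}.$$
We claim that $\sigma^i(t)\to\sigma^*$ as $t\downarrow t_1$. By (2.5) and (3.1), $\partial_tG^i=\epsilon k^i|V^i|\phi_2$.

Fix a small $\rho>0$. On $[t_1,\sigma^*-\rho]$ we have $\Xi_1\ge0$, and $\epsilon\phi_2>0$ at each zero. For $t>t_1$ close to $t_1$, it follows that $G^i(t,r)>\Xi_1(r)\ge0$ near these zeros. On the rest of the interval $G^i(t,r)>0$ by continuity. Thus $\sigma^i(t)>\sigma^*-\rho$.

If $\sigma^*=\sigma_+(z_1)$, the upper bound follows from upper semicontinuity. Otherwise $\sigma^*$ is a local minimum of $\Xi_1$, hence a graze, and (C1) gives $\epsilon\phi_2(\sigma^*;z_1)<0$. Then $G^i(t,\sigma^*)<0$, so $\sigma^i(t)\le\sigma^*$. This proves the claim.

Given $\rho$, we now take $\delta$ so small that on $J$ both $\sigma^i$ exceed $\sigma^*-\rho$ and lie in
$$I=[\sigma^*-\rho,\ \min\{\sigma^*+\rho,T\}].$$

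*Step 3: an integrated comparison.* We show that $z^i(t)\in\mathcal R$ a.e. on $J$ and that
$$\int_Jh\,|\sigma^1-\sigma^2|\,dt\le C(\rho+\delta)\,d,\tag{3.2}$$
with $C$ independent of small $\rho$ and $\delta$. We use the bound $|G^1-G^2|\le Cd$.

If $\Xi_1(\sigma^*)>0$, then $\sigma^*=T$. Neither prediction has a zero, and $\sigma^1=\sigma^2=T$.

If $\sigma^*$ is a simple zero of $\Xi_1$, then $\partial_rG^i\le-c$ on $J\times I$. Both states are regular, and $|\sigma^1-\sigma^2|\le Cd$.

In the remaining case $\sigma^*$ is a graze. By (C1), $\phi_2(r;z^i(t))$ has one sign on $J\times I$ and is bounded away from zero. Lemma 3.1 gives $z^i(t)\in\mathcal R$ a.e. For $s\in I$ with $s<T$, put
$$M_s^i(t)=\min_{\sigma^*-\rho\le r\le s}G^i(t,r).$$
Then $\sigma^i(t)>s$ if and only if $M^i_s(t)>0$. So the indicators of $\{\sigma^1>s\}$ and $\{\sigma^2>s\}$ can differ only where $|M_s^1|\le Cd$.

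By (2.5) and (3.1), $M_s^1$ is monotone, and $|M^1_s(t')-M_s^1(t)|\ge c\int_t^{t'}h$ for $t<t'$. Hence the integral of $h$ over $\{|M_s^1|\le Cd\}$ is at most $C'd$. Integrating in $s$ gives
$$\int_Jh\,|\sigma^1-\sigma^2|\,dt=\int_I\int_Jh\,\bigl|\mathbf 1_{\sigma^1>s}-\mathbf 1_{\sigma^2>s}\bigr|\,dt\,ds\le2\rho\,C'd.$$

*Step 4: conclusion.* By Step 3, $k^i=\beta/(\sigma^i-t)^2$ a.e. on $J$. Therefore
$$|k^1V^1-k^2V^2|\le Cd+Ch|\sigma^1-\sigma^2|.$$
Subtracting the two copies of (2.3) and using (3.2), we get $d\le C(\rho+\delta)d$. Choosing $\rho$ and then $\delta$ small gives $d=0$. ∎

### 3.3. The critical set and a weighted Liouville formula

Define the *critical set*
$$\mathcal B=\{z\in\Omega:\ z\text{ has a graze }r\text{ with }V\phi_2(r;z)=0\}.$$
It is closed in $\Omega$, and Proposition 3.3 applies at every state outside it. By continuation, a gain solution is the only one with its initial state until it first meets $\mathcal B$.

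**Lemma 3.4 (Size of the critical set).** The set $\mathcal B$ has zero two-dimensional Hausdorff measure.

*Proof.* Let $\Xi_r$ be the prediction through $(r,0,0)$. The map
$$\Theta(t,r)=(t,\Xi_r(t),\Xi_r'(t))$$
is Lipschitz on $\{0\le t<r\le T\}$. A state at time $t$ with graze $r$ equals $\Theta(t,r)$.

Let $N_1$ be the set of $(t,r)$ with $\phi_2(r;\Theta(t,r))=0$. For fixed $r$, these $t$ are zeros of a nontrivial solution of (2.2) along $\Xi_r$ that vanishes at $r$. There are finitely many of them.

Let $N_2$ be the set of $(t,r)$ with $\Xi_r'(t)=0$ and $f(t)\ne\alpha\mathcal V(\Xi_r(t))$. For fixed $r$, these $t$ form a null set, because $\Xi_r''=0$ a.e. on $\{\Xi_r'=0\}$.

By Fubini's theorem $N_1\cup N_2$ is null, so its Lipschitz image is $\mathcal H^2$-null. The rest of $\mathcal B$ lies in $\{(t,X,0):\alpha\mathcal V(X)=f(t)\}$. This planar Borel set has at most one point for each $t$, so it has zero area. ∎

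To show that almost all solutions miss $\mathcal B$, we smooth the TTC while keeping its transport equation. For $\varepsilon>0$ and $z\in\Omega$, let
$$\tau_\varepsilon(z)=\int_t^T\exp\Bigl(-\frac1\varepsilon\int_t^s\min\{\Xi(r;z),0\}^2\,dr\Bigr)ds.$$
This function is $C^1$ in the follower's coordinates and has three properties.

1. It satisfies $\sigma_--t\le\tau_\varepsilon\le T$.
2. Its derivative along a prediction is $-1$, as long as the predicted state stays in $\Omega$.
3. If $\varepsilon_n\to0$ and $z_n\to z\in\mathcal R$, then $\tau_{\varepsilon_n}(z_n)\to\tau(z)$. Indeed, the integrand tends to $1$ for $s<\sigma_-(z)$ and to $0$ for $s>\sigma_+(z)$.

The *regularized loop* is (2.3) with $k=\beta/\tau_\varepsilon^2$. It has a local flow that is $C^1$ in the initial state.

**Lemma 3.5 (Limits).** Let $\xi_n$ be Filippov solutions, or solutions of regularized loops with $\varepsilon_n\to0$, all starting at time $t_\circ$.

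(a) If their graphs over $[t_\circ,t_n]$ lie in one compact subset of $\Omega$, a subsequence converges uniformly to a gain solution on $[t_\circ,\lim t_n]$.

(b) Let $\xi$ be a gain solution on $[t_\circ,t_1]$ that agrees with every gain solution having the same initial state. If the $\xi_n$ are non-extendable and $\xi_n(t_\circ)\to\xi(t_\circ)$, then $\xi_n\to\xi$ uniformly on $[t_\circ,t_1]$.

*Proof.* (a) The gains $k_n$ lie between fixed positive constants, so the curves are uniformly Lipschitz. Extend them by constants after $t_n$. Along a subsequence, $t_n$ converges, $\xi_n$ converges uniformly, and $k_n$ converges weak-$*$. Equation (2.3) passes to the limit. At a.e. time when the limit state is regular, $k_n(t)\to\beta/\tau(z(t))^2$, by continuity of $\tau$ on the open set $\mathcal R$ or by property 3.

(b) Stop $\xi_n$ at time $t_1$ or on reaching the boundary of a compact neighbourhood of the graph of $\xi$. By (a), every limit is a restriction of $\xi$. So for large $n$ the boundary is not reached, and the whole sequence converges. ∎

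**Proposition 3.6 (Avoidance).** Fix $t_\circ$ and a compact $K\subset\Omega$. Let $\mathcal N_K$ be the set of $\xi_\circ$ such that some gain solution from $(t_\circ,\xi_\circ)$ reaches $\mathcal B$ without leaving $K$. Then $\mathcal N_K$ is Lebesgue null.

*Proof.* Let $U$ be a relatively open neighbourhood of $K$ with compact closure in $\Omega$.

*Step 1: the weighted Jacobian.* Let $\mathcal J$ be the Jacobian determinant of the regularized flow from time $t_\circ$. Liouville's formula and property 2 give
$$\frac{d}{dt}\log\mathcal J=-\alpha-\frac\beta{\tau_\varepsilon^2}+\frac{2\beta V\,\partial_V\tau_\varepsilon}{\tau_\varepsilon^3},\qquad\frac d{dt}\log\tau_\varepsilon^2=-\frac2{\tau_\varepsilon}-\frac{2\beta V\,\partial_V\tau_\varepsilon}{\tau_\varepsilon^3}.$$
The terms containing $\partial_V\tau_\varepsilon$ cancel in the sum:
$$\frac d{dt}\log\bigl(\tau_\varepsilon^2\mathcal J\bigr)=-\alpha-\frac2{\tau_\varepsilon}-\frac\beta{\tau_\varepsilon^2}.\tag{3.3}$$
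By property 1, $\mathcal J\ge c>0$ and $|\dot\xi|\le C$ as long as the trajectory stays in $U$. These constants do not depend on $\varepsilon$.

*Step 2: covering.* Let $\eta>0$. By Lemma 3.4, the compact set $\mathcal B\cap K$ is covered by finitely many open balls $O_j$, with centres $(t_j,\xi_j)$ and radii $\rho_j$, such that $\sum\rho_j^2<\eta$.

Suppose a regularized trajectory meets $O_j$ before leaving $U$. At the earlier time $\max\{t_\circ,t_j-\rho_j\}$ it lies within $C\rho_j$ of $\xi_j$. By Step 1 and injectivity of the flow, the initial states of such trajectories have measure at most $C\rho_j^2$.

Let $A_\varepsilon$ be the open set of initial states whose regularized trajectory meets $\bigcup O_j$ before leaving $U$. We have shown that $|A_\varepsilon|\le C\eta$.

*Step 3: passage to the limit.* Let $\xi_\circ\in\mathcal N_K$. Its gain solution is unique up to the first time it meets $\mathcal B$. By Lemma 3.5(b), $\xi_\circ\in A_{1/n}$ for all large $n$. Thus $\mathcal N_K\subset\liminf_nA_{1/n}$, which has measure at most $C\eta$ by Fatou's lemma. Now let $\eta\to0$. ∎

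### 3.4. Continuation to the horizon

**Proposition 3.7 (Forcing of one sign).** Let $t^*\le T$, and suppose $f$ is a.e. nonnegative or a.e. nonpositive on a left neighbourhood of $t^*$. Then no Filippov solution on $[t_\circ,t^*)$ with physical initial state has $X(t^*-)=0$.

*Proof.* Suppose one does. Take $t_1=t^*-\theta$ in that neighbourhood, with $\alpha\theta^2<1$ and $\theta<\beta/4$. By Lemma 2.2 we may also assume $\phi_2(r;z(t))\ge(r-t)/2$ for $t_1\le t\le r\le t^*$.

*Step 1: eventually $V\le0$.* If $f\le0$, the positive part of $V$ is nonincreasing. It vanishes at some time because $X\to0$, and it remains zero afterwards.

If $f\ge0$, suppose $V(t_2)\ge0$ for some $t_2\ge t_1$. The maximum $M$ of $X$ on $[t_2,t^*)$ is attained at a time where $V\ge0$. After that time $\dot V\ge-\alpha M$ wherever $V<0$, so $V\ge-\alpha M\theta$. Then $X\ge M(1-\alpha\theta^2)>0$, a contradiction.

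After increasing $t_1$, we therefore have $V\le0$ on $[t_1,t^*)$.

*Step 2: an area inequality.* By (2.5), $G(t,t^*)$ is nondecreasing in $t$, and it tends to $0$ as $t\uparrow t^*$. Hence $\sigma(t):=\sigma_-(z(t))\le t^*$. Lemma 3.1 gives $k|V|=\beta|V|/(\sigma-t)^2$ a.e.

For $t_1<r<t^*$ we have $G(r,r)=X(r)$. Integrating the $t$-derivative of the positive part of $G(t,r)$ gives
$$X(r)\ge\int_{t_1}^rk|V|\,\frac{r-t}2\,\mathbf 1_{r<\sigma(t)}\,dt.$$
Integrating in $r$, we obtain
$$\theta X(t_1)\ge\frac14\int_{t_1}^{t^*}k|V|(\sigma-t)^2\,dt=\frac\beta4X(t_1).$$
This contradicts $\theta<\beta/4$. ∎

### 3.5. Main theorem

Call a physical state $(t_\circ,\xi_\circ)$ *determinate* if the following hold.

- It has exactly one non-extendable Filippov solution $\xi$, and $\xi$ is a Carathéodory solution.
- Every gain solution from this state is a restriction of $\xi$.
- Non-extendable Filippov solutions from $(t_\circ,\xi_n)$, with $\xi_n\to\xi_\circ$, converge to $\xi$ locally uniformly on $[t_\circ,T^*)$.

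Call $f$ *piecewise monotone* if it agrees a.e. with a monotone function on each interval of a finite partition of $[0,T]$. This holds when the leader acceleration is piecewise analytic, with each piece analytic up to its endpoints.

**Theorem 3.8 (Uniqueness for the closed loop).** Let $\alpha,\beta,T>0$ and let Assumption 2.1 hold.

(a) **(Almost every state.)** For each $t_\circ\in[0,T)$ there is a Lebesgue-null, meagre set $\mathcal N\subset\mathbb R^2$ such that every physical state $(t_\circ,\xi_\circ)$ with $\xi_\circ\notin\mathcal N$ is determinate.

(b) **(Degenerate grazing.)** A physical state is determinate if one of its non-extendable Filippov solutions meets $\Gamma$ only at states satisfying (C1) and (C2).

(c) **(Every state.)** Let $f$ be piecewise monotone. Then every non-extendable Filippov solution with physical initial state has $T^*=T$ and $\inf X>0$. If also $T\le H_\alpha$, every physical state is determinate.

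*Proof.* (b) Let $\xi$ be that solution. Proposition 3.3 applies at every point of its graph, so no gain solution can branch from it. By Theorem 2.4, none continues beyond $T^*$.

The measure of the set of times in $[t_\circ,t]$ that violate (2.4) is continuous in $t$. By Proposition 3.3 it is locally constant to the right, so it is zero. Hence $\xi$ is a Carathéodory solution. Continuous dependence is Lemma 3.5(b).

(a) Exhaust $\Omega$ by compact sets $K_j$. Let $\mathcal N_j$ be the set of initial states from which a Filippov solution reaches $\mathcal B$ without leaving $K_j$. Since $\mathcal B$ is closed, Lemma 3.5(a) gives $\overline{\mathcal N_j}\subset\mathcal N_{K_j}$. By Proposition 3.6, $\overline{\mathcal N_j}$ is null, and hence nowhere dense. Solutions starting outside $\mathcal N=\bigcup_j\mathcal N_j$ never meet $\mathcal B$, so (b) applies.

(c) For each constant $c$, the function $f-c$ has one sign on every sufficiently small one-sided neighbourhood of any time. Proposition 3.7 and Theorem 2.4 give the first claim, and (C2) holds at every state. If $T\le H_\alpha$, Lemma 2.2 gives (C1) at every state, so (b) applies. ∎

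The experiments in [1] use $\alpha=2$, $T=1<H_2=\pi$ and piecewise analytic accelerations. Part (c) covers all of those profiles whenever the leader is admissible.

## 4. Failure of uniqueness

Both constructions prescribe one predicted gap and define $f$ from it by (2.1). The leader is then recovered from $\dot v_L+\alpha v_L=f$.

### 4.1. A smooth leader at any horizon

**Theorem 4.1 (Smooth counterexample).** For all $\alpha,\beta,T>0$ and $v_{\max}\ge1+\tanh2$, there are an admissible leader $v_L\in C^\infty[0,T]$ and a physical state with two distinct solutions. Both are Filippov and Carathéodory solutions.

We build two solutions backward in time. They circle a prediction with two grazes, and we time the circuits so that the solutions merge after a finite time.

*Proof.* Fix $0<t_1<r_1<r_2<\min\{T,1\}$. Choose a smooth $\Xi_b$ on $[t_1,T]$ that is constant near $t_1$ and positive except for zeros at $r_1$ and $r_2$, where $\Xi_b''>0$. We may take it arbitrarily small in $C^2$.

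We extend $\Xi_b$ backward by choosing $w=\Xi_b'$, keeping $\Xi_b\ge\Xi_b(t_1)/2$. The constants below are uniform over such extensions, because the forcing cancels in differences of predictions. Since $\tau(t,\cdot)$ depends only on $f|_{[t,T]}$, an extension does not affect what has already been constructed.

Write $(X,V)=(\Xi_b+Y,\ w+y)$. Then (2.3) becomes
$$\dot Y=y,\qquad\dot y=-kw-(\alpha+k)y-\alpha\bigl[\mathcal V(\Xi_b+Y)-\mathcal V(\Xi_b)\bigr].\tag{4.1}$$
While $(Y,y)$ is small, the gain lies between fixed positive constants. Filippov's existence theorem for measurable, locally bounded fields [12, §7] then provides backward solutions. We use any of them.

*Step 1: the gain near the reference prediction.* For $t\le t_1$, put
$$\tau_1=r_1-t,\qquad\tau_2=r_2-t,\qquad\tau_3=T-t,$$
$$c_j=\frac{\phi_1(r_j)}{\phi_2(r_j)},\qquad m_j=y+c_jY\qquad(j=1,2),$$
where the sensitivities are taken along $\Xi_b$ from time $t$. By Lemma 2.2, $\phi_2\ge c>0$ on $[r_1,r_2]$. So the $c_j$ are bounded and Lipschitz in $t$. Also $c_1-c_2\ge c>0$, because $(\phi_1/\phi_2)'(r)=-e^{-\alpha(r-t)}/\phi_2(r)^2$.

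Let $|(Y,y)|\le\rho$ with $\rho$ small. The prediction is $\Xi_b+Y\phi_1+y\phi_2+O(\rho^2)$, and its zeros lie within $O(\sqrt\rho)$ of $r_1$ or $r_2$. Near $r_j$ it is strictly convex, with minimum $\phi_2(r_j)m_j+O(\rho^2)$.

Hence, if $|m_1|,|m_2|>C\rho^2$, the state is regular. Up to $O(\sqrt\rho)$, its TTC is $\tau_1$ if $m_1<0$, is $\tau_2$ if $m_1>0>m_2$, and is $\tau_3$ otherwise. Equivalently,
$$\tau^2=\partial_y\Phi+O(\sqrt\rho),\tag{4.2}$$
where
$$\Phi(Y,y)=\tau_1^2y+(\tau_2^2-\tau_1^2)(m_1)_++(\tau_3^2-\tau_2^2)\bigl(\min\{m_1,m_2\}\bigr)_+ .$$
The function $\Phi$ is Lipschitz in $Y$ and bi-Lipschitz in $y$. Moreover,
$$\Phi=\begin{cases}\tau_1^2y&\text{if }m_1<0,\\ \tau_3^2y+\gamma_\pm Y&\text{if }m_1,m_2>0\text{ and }\pm Y>0,\end{cases}\tag{4.3}$$
with coefficients $\gamma_\pm$ that are Lipschitz in $t$ and satisfy
$$\gamma_--\gamma_+=(\tau_3^2-\tau_2^2)(c_1-c_2)\ge c>0.$$

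*Step 2: pulses.* A *pulse* is an interval $[t_0-h,t_0]$ on which $w$ is a multiple of a fixed nonnegative smooth bump, rescaled to have support in the interior. Suppose $\int|w|\le\rho$ and $|(Y,y)(t_0)|\le\rho$. By (4.1), $(Y,y)=O(\rho)$ throughout the pulse, and $Y$ changes by $O(h\rho)$. We claim that
$$\Phi\big|_{t_0-h}-\Phi\big|_{t_0}=\beta\int w+O\bigl((h+\sqrt\rho)\rho\bigr).\tag{4.4}$$

Indeed, (4.1) gives $\beta\dot y/k=-\beta w+O(\rho)$. Freeze $t$ and $Y$ in $\Phi$ at their values at $t_0$; this changes $\Phi$ by $O(h\rho)$. By (4.2), $\beta/k=\partial_y\Phi+O(h+\sqrt\rho)$ unless $y$ lies in one of two fixed intervals of length $O(h\rho+\rho^2)$.

The total variation of $y$ is $O(\rho)$. Since $w$ has one sign, the variation of $y$ in one of the two directions is only $O(h\rho)$. Its variation inside the two intervals is therefore $O(h\rho+\rho^2)$. Integration now gives (4.4).

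*Step 3: one circuit.* Consider two solutions, and put $D=Y^2-Y^1$ and $E=y^2-y^1$, where superscripts label the solutions. Let $\Delta$ be small and $0<|d|\le\Delta^{17}$. Set
$$A=|d|/\Delta,\qquad h=\Delta^6,\qquad\rho=C|d|\Delta^{-4},$$
with $C$ a large fixed constant. The error in (4.4) is then $O(\Delta^2|d|)$. Call the pair *ready* if
$$-4A\le Y^1\le-\frac A2,\qquad\frac A{2\Delta}\le y^1\le\frac{8A}{\Delta^3},\qquad|D|\le2|d|,\qquad|E|\le\frac{5|d|}\Delta.$$

A backward *move* with target $Y^*$ and duration $\ell$ consists of a pulse followed by a coast. Put $y^*=(Y^1-Y^*)/\ell$ and choose the pulse so that
$$\beta\int w=\Phi(Y^1,y^*)-\Phi(Y^1,y^1).$$
By (4.4), it brings $y^1$ to $y^*+O(\Delta^2|d|)$. The coast is an interval of length $\ell$ on which $w=0$.

A *circuit* starts from a ready pair. It consists of a move with target $A$ and duration $\Delta^3$, followed by a move with target $-A$ and duration $\ell$. It is *short* if $\ell=\Delta^3$ and *long* if $\ell=3\Delta/2$.

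By (4.4), each pulse preserves the difference between the two values of $\Phi$ up to $O(\Delta^2|d|)$. So $E$ remains $O(A)$, whereas $|y^*|\ge A/\Delta$. During a coast, (4.1) then gives
$$y^i=y^*(1+O(\Delta)),\qquad Y^i=O(A),$$
and the coast ends with $Y^i=Y^*(1+O(\Delta))$. For both solutions, $m_1$ and $m_2$ thus have the sign of $y^*$ and are much larger than $\rho^2$ in size. By (4.2) the two gains differ by $O(\sqrt\rho)$. Hence, during a coast,
$$\dot D=E,\qquad\dot E=O\bigl(|D|+|E|+\rho^{3/2}\bigr)=O(|d|/\Delta).\tag{4.5}$$

The first pulse occurs with $Y^i<0$ and takes $y^i$ from positive to negative values. The second occurs with $Y^i>0$ and does the reverse. Let $E'$ and $E''$ be the values of $E$ after these two pulses. By (4.3)–(4.5), up to errors $O(\Delta^2|d|)$, the difference $D$ is unchanged and
$$\tau_1^2E'=\tau_3^2E+\gamma_-D,\qquad\tau_3^2E''+\gamma_+D=\tau_1^2E'.$$
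Put $\lambda=(\gamma_--\gamma_+)/\tau_3^2$, which lies between fixed positive constants. Including the last coast, the two kinds of circuit act as follows:
$$\begin{aligned}\text{short:}&\quad D\mapsto D+O(\Delta^2|d|),&&E\mapsto E+\lambda D+O(\Delta^2|d|);\\ \text{long:}&\quad D\mapsto D-\tfrac32\Delta E+O(\Delta|d|),&&E\mapsto E+O(|d|).\end{aligned}\tag{4.6}$$
Each ends with $Y^1=-A(1+O(\Delta))$ and $y^1=(2A/\ell)(1+O(\Delta))$.

*Step 4: halving the difference.* Start from a ready pair with $D=d$ and $-4/\Delta\le E/d\le0$. Perform short circuits until $E/d\ge1/\Delta$.

By (4.6), each circuit raises $E/d$ by an amount between two positive constants, as long as $D/d\in[\frac12,2]$. Each changes $D/d$ by $O(\Delta^2)$. By induction the pair stays ready, and the process stops after $O(1/\Delta)$ circuits with
$$D/d=1+O(\Delta),\qquad E/d=1/\Delta+O(1).$$
One long circuit now gives
$$D/d=-\tfrac12+O(\Delta),\qquad E/D=-(2+O(\Delta))/\Delta.\tag{4.7}$$
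This block of circuits lasts at most $2\Delta$.

*Step 5: iteration.* Let $\Delta_n=n^{-2}$ for $n\ge N$, with $N$ large, and let $d_N=\Delta_N^{17}$. At time $t_1$, start with
$$Y^1=-A,\qquad y^1=A/\Delta_N,\qquad D=d_N,\qquad E=0.$$
Run a block with parameters $(\Delta_n,d_n)$, and let $d_{n+1}$ be its final value of $D$. By (4.7), the pair then satisfies the hypotheses of Step 4 for $(\Delta_{n+1},d_{n+1})$, and
$$0<|d_{n+1}|\le\tfrac23|d_n|,\qquad|d_{n+1}|\le\Delta_{n+1}^{17}.$$

For large $N$, the blocks accumulate at a time $t_\circ\in(0,t_1)$. On block $n$,
$$|w^{(m)}|\le C_m\rho\,h^{-m-1}\le C'_m|d_n|\,\Delta_n^{-10-6m}.$$
For each $m$ this tends to zero, since $d_n$ decays geometrically. Setting $w=0$ on $[0,t_\circ]$ therefore gives $\Xi_b,f\in C^\infty[0,T]$.

The same bound gives $\|w\|_{C^1[0,t_1]}=O(\Delta_N)$. So the lower bound on $\Xi_b$ is respected, and $f$ can be made as small as we wish. With $v_L(0)=1$, the leader speed is uniformly close to $e^{-\alpha t}$ and is admissible.

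Both solutions tend to $(\Xi_b(t_\circ),0)$ as $t\downarrow t_\circ$, and this state is physical. They are distinct because $d_n\ne0$. All their grazes lie near $r_1$ or $r_2$, so Lemmas 2.2 and 3.1 give (2.4). ∎

### 4.2. An analytic leader beyond the conjugate time

**Theorem 4.2 (Analytic counterexample).** Let $0<\alpha<4$, $\beta>0$ and $T>H_\alpha$. For all sufficiently large $v_{\max}$, there are an admissible real-analytic leader and a physical state with two distinct solutions. Both are Filippov and Carathéodory solutions.

*Proof.* Write $H=H_\alpha$. Fix $s_c\in(H,T)$, and put $\bar t=s_c-H$ and $q=e^{-\alpha H/2}$. Choose $k_*$ with
$$\frac\beta{(T-\bar t)^2}<k_*<\frac\beta{H^2}.\tag{4.8}$$

*Step 1: a conjugate graze.* For small $\nu>0$, choose a smooth $R>0$ on $[0,T]$ such that
$$(s-s_c)^2R(s)=2-\nu s\ \text{ for }|s-s_c|\ge\nu,\qquad2R(s_c)=qk_*\nu.$$
Replace $R$ by a positive polynomial sufficiently close to it in $C^1$. As $\nu\to0$, the profile $\Xi_\nu=(s-s_c)^2R$ then satisfies
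$$\Xi_\nu\to2\ \text{ a.e.},\qquad\Xi_\nu'=-(1+o(1))\nu\ \text{ uniformly near }\bar t,\qquad\Xi_\nu''(s_c)=(1+o(1))\,qk_*\nu.$$
The forcing defined by (2.1) is analytic.

Since $\mathcal V'(\Xi_\nu)\to1$ in $L^1$, solutions of (2.2) converge in $C^1$ to solutions of $\phi''+\alpha\phi'+\alpha\phi=0$. The limiting solution with data $(0,1)$ at $s_c$ has a simple zero at $\bar t$. So the solution along $\Xi_\nu$ with these data has a zero $t_\circ$, and $t_\circ\to\bar t$.

Let $z_\circ=(t_\circ,\Xi_\nu(t_\circ),\Xi_\nu'(t_\circ))$. For this state,
$$\phi_2(s_c)=0,\qquad\phi_1(s_c)\to-q,\qquad\phi_2'(s_c)\to-q.$$
The second variation $\psi=\partial_V^2\Xi$ solves (2.2) with zero data and right-hand side $-\alpha\mathcal V''(\Xi_\nu)\phi_2^2$. Since $\mathcal V''(2)=0$, we get $\psi(s_c)\to0$.

Taking $v_L(0)$ and then $v_{\max}$ large makes the leader admissible and $z_\circ$ physical.

*Step 2: the minimum predicted gap.* For $z$ near $z_\circ$, let $r(z)$ be the nondegenerate minimum point of $\Xi(\cdot\,;z)$ near $s_c$, and let $m(z)$ be the minimum value. Both are smooth. With $p=\partial_Vm$, we have at $z_\circ$
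$$m=p=0,\qquad\partial_Xm=\phi_1(s_c)\to-q,\qquad V\partial_V^2m=V\Bigl(\psi(s_c)-\frac{\phi_2'(s_c)^2}{\Xi_\nu''(s_c)}\Bigr)\to\frac q{k_*}.$$

The function $m$ is a first integral of the prediction. This identity and its $V$-derivative show that, along (2.3) with a continuous gain,
$$\dot m=-kVp,\qquad\dot p=-\partial_Xm+\alpha p-kV\partial_V^2m.$$
In particular,
$$\dot p(t_\circ)=q\bigl(1-k(t_\circ)/k_*\bigr)+o(1).\tag{4.9}$$
Since $V(t_\circ)<0$, the sign of $m$ just after $t_\circ$ is that of $\dot p(t_\circ)$, if the latter is nonzero.

*Step 3: two solutions.* Fix $\nu$ small. First solve (2.3) from $z_\circ$ with $k=\beta/(T-t)^2$. By (4.8) and (4.9), $m>0$ just after $t_\circ$. No contact is then predicted, so this gain equals $\beta/\tau^2$.

Next let $\hat\sigma(z)$ be the first predicted zero where $m\le0$, and let $\hat\sigma(z)=r(z)$ where $m>0$. Strict convexity near $s_c$ makes $\hat\sigma$ continuous. Peano's theorem gives a solution from $z_\circ$ with $k=\beta/(\hat\sigma-t)^2$. By (4.8) and (4.9), $m<0$ just after $t_\circ$. The first zero is then simple, so this gain also equals $\beta/\tau^2$.

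Both curves lie in $\mathcal R$ for $t>t_\circ$ close to $t_\circ$, and $m$ has opposite signs on them. ∎

**Remark 4.3 (Role of the hypotheses).** The initial state in Theorem 4.1 satisfies (C1), and the one in Theorem 4.2 satisfies (C2). So neither condition can be deleted from Proposition 3.3.

## 5. Conclusions

For every admissible leader, the TTC feedback determines the motion from almost every physical initial state, with no nondegeneracy assumption. The weighted area identity (3.3) keeps almost all trajectories away from the states where branching is possible. Branching does occur for some smooth leader at every horizon. For analytic leaders, with the speed limit left free, it is excluded exactly when $T\le H_\alpha$.

Three limits should be noted. For general bounded forcing, uniqueness is asserted on the maximal interval, and we do not claim that this interval reaches the horizon. We give no bound on the dimension of the exceptional set. Finally, Theorem 4.2 does not identify the threshold for a speed limit fixed in advance.
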